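\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\one}{\bm{1}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vl}{\bm{l}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vf}{\bm{f}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vlam}{\bm{\lambda}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Online load balancing without knowing the norm}
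\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online load balancing on $K$ servers over $T$ rounds when the
learning must be done without knowledge of the norm. In each round a
forecaster announces a load vector, and a client with an arbitrary monotone
norm uses the allocation that is optimal for the announced loads. For linear
costs, one sequence of forecasts gives every client $O(\sqrt T)$ regret. We
show that this fails for load balancing, and we determine what is possible.
For oblivious loads in $[1,\rho]$, the optimal ratio to the best fixed
allocation is
\[
  1+\Theta\bigl((\rho-1)\min\{1,\ln K/\ln T\}\bigr),
\]
provided that $K$ is large and exceeds a fixed power of $\ln T$, $\rho$ and
$1/(\rho-1)$. The upper bound comes from calibration with harmonic weights.
The main contribution is the lower bound, which holds for every randomized
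forecaster, calibrated or not. We also prove that no forecaster has regret
$\mathrm{poly}(K)\,T^{1-\delta}$ for any fixed $\delta>0$, even if all
clients have symmetric norms.
\end{abstract}

\section{Introduction}

Online load balancing is the following game on $K$ servers. In round
$t=1,\dots,T$, (i) one unit of data is divided among the servers according
to a distribution $\va_t$, and (ii) a load vector $\vl_t$ is revealed, so
that server $i$ works for time $\alpha_{t,i}l_{t,i}$. The final cost is a
monotone norm of the vector of total working times; the $L_\infty$-norm
gives the makespan. This cost is compared with that of the best fixed
distribution in hindsight, through their difference (the regret) or their
ratio.

Even-Dar et al.~\cite{ekmm} introduced the problem and obtained sublinear
regret from Blackwell approachability. Further bounds and algorithms are due
to Rakhlin et al.~\cite{rst}, Bernstein and Shimkin~\cite{bs} and
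Kwon~\cite{kwon}. Liu, Hatano and Takimoto~\cite{lht} reduced the problem
for a general monotone norm to online linear optimization over the dual
ball. For loads in $[0,1]$ and norms between $L_\infty$ and $L_1$, their
reduction gives regret $O(K\sqrt T)$. Its updates depend on the norm, and
they work out the implementation for the makespan.

For linear costs, learning need not depend on the objective. Follow the
perturbed leader~\cite{kv} builds a cost vector from past data and hands it
to an offline solver. The same vector can be handed to many solvers.
Kleinberg et al.~\cite{klst} call such a simultaneous guarantee
U-calibration, and its optimal rate is of order $\sqrt T$~\cite{lss}. We ask
whether load balancing has such an algorithm. Can a monitoring service
publish one load forecast per round, so that every client does well by
solving its own offline problem for that forecast?

Calibrated forecasts~\cite{fv} are sufficient; responding to them is a known
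method for objectives of this kind~\cite{mty}. Calibration in high dimension
is slow, however. Peng~\cite{peng} and Fishelson et al.~\cite{fgms} give
algorithms and superpolynomial lower bounds, and Fishelson and
Mohri~\cite{fm} approach the problem with harmonic weights. These lower
bounds do not answer our question, because a useful forecast need not be
calibrated. Indeed, the fast rates for downstream agents
in~\cite{klst,lss,nrrx,rs} are obtained by avoiding full calibration.

We show that for load balancing this does not help. Our results concern load
sequences fixed in advance, and are as follows.
\begin{itemize}
\item We determine the optimal ratio. Let the loads lie in $[1,\rho]$, let
$K$ be large, and let $\max\{\rho,1/(\rho-1),\ln T\}\le K^{1/200}$. The best
ratio that one forecaster can guarantee to all monotone norms is
$1+\Theta((\rho-1)\min\{1,\ln K/\ln T\})$ (Theorem~\ref{thm:main}). A
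constant forecast already has ratio $\rho$. For $\rho=2$ and small
$\varepsilon\ge K^{-1/300}$, ratio $1+\varepsilon$ therefore takes
$K^{\Theta(1/\varepsilon)}$ rounds. The norms in the lower bound lie between
$L_\infty$ and $L_1$, so $\mathrm{poly}(K/\varepsilon)$ rounds suffice for
any one of them when it is known.
\item The obstacle persists for symmetric norms. For large $K$, loads in
$[1,2]$ and $2\le T\le\exp(K^{1/21})$, no forecaster has ratio $1+K^{-36}$
for all symmetric monotone norms (Theorem~\ref{thm:sym}). This rules out
every regret bound of the form $\mathrm{poly}(K)\,T^{1-\delta}$.
\end{itemize}
The new part is the lower bounds. They rest on the observation that a norm
can carry out a statistical test of the forecasts. Most servers are used to
read the forecast, and a small group of servers becomes the bottleneck if
the forecast fails the test. The upper bound uses the idea of harmonic
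weights~\cite{fm}, and we do not claim the underlying calibration bound as
new. We have not optimized the numerical exponents.

Section~2 defines the model and two tools. Section~3 proves the matching
bounds for monotone norms, and Section~4 treats symmetric norms. The
Appendix proves the calibration bound.

\section{Preliminaries}

We write $\Delta(K)$ for the probability simplex, $\ve_i$ for the unit
vectors and $\one$ for the all-ones vector. The product $\vx\odot\vy$, the
inverse $1/\vx$, absolute values and inequalities of vectors are taken
entrywise. A norm is \emph{monotone} if $|\vx|\le|\vy|$ implies
$\norm{\vx}\le\norm{\vy}$, and \emph{symmetric} if it is invariant under
permutations of the coordinates. A monotone norm is \emph{normalized} if
$\norm{\ve_i}=1$ for all $i$, that is, if
$\norm{\cdot}_\infty\le\norm{\cdot}\le\norm{\cdot}_1$. Lipschitz constants
refer to the $L_1$-norm on both sides. We assume $K,T\ge2$, and all implied
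constants are absolute.

\subsection{Online load balancing from forecasts}

For a monotone norm, the offline optimum is
$C^*(\vl)=\min_{\va\in\Delta(K)}\norm{\va\odot\vl}$.

\begin{definition}
A \emph{forecaster} announces in round $t$ a vector $\vp_t\in(0,\infty)^K$,
computed from $\vl_1,\dots,\vl_{t-1}$ and private randomness. It knows $K$,
$T$ and the range of the loads. A \emph{client} is a monotone norm together
with a measurable map $\va(\cdot)$ into $\Delta(K)$ such that
$\norm{\va(\vp)\odot\vp}=C^*(\vp)$. It plays $\va_t=\va(\vp_t)$.
\end{definition}
With $\vL=\sum_t\vl_t$, the cost and regret of the client are
\[
  \Cost=\Bigl\lVert\sum_{t=1}^T\va_t\odot\vl_t\Bigr\rVert,
  \qquad \mathrm{Regret}(T)=\Cost-C^*(\vL).
\]
Let $\rho>1$. A forecaster \emph{has ratio $R$} for a class of norms if
$\E[\Cost]\le R\,C^*(\vL)$ for every client with a norm in the class and
every fixed sequence in $[1,\rho]^K$. Let $R^*(K,T,\rho)$ be the infimum of
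the ratios attainable for the class of all monotone norms.

We call $\vq_t=1/\vp_t$ the announced \emph{speeds}. The symbols $\Eb$ and
$\Pb$ denote expectation and probability over the forecaster's randomness
and a uniformly random round $t$.

\subsection{The offline problem}

A \emph{menu} is a compact set $X\subseteq\Real_+^K$ in which every
coordinate is positive at some point. It defines the monotone norm with unit
ball
\[
 \{\vy : |\vy|\le\vx\text{ for some }\vx\in\mathrm{conv}\,X\}.
\]
Every monotone norm arises in this way, from the nonnegative part of its
unit ball. For $\vw,\vy\ge\bm0$ the definition gives
\begin{equation}\label{eq:dual}
  \ip{\vw}{\vy}\le\norm{\vy}\,\max_{\vx\in X}\ip{\vw}{\vx}.
\end{equation}

\begin{proposition}\label{prop:menu}
Let $\vp\in(0,\infty)^K$, $\vq=1/\vp$ and $h=\max_{\vx\in X}\ip{\vx}{\vq}$.
Then $C^*(\vp)=1/h$. The optimal allocations are the vectors
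$\vx\odot\vq/h$, where $\vx$ is a convex combination of maximizers in $X$.
\end{proposition}

\begin{proof}
If $\norm{\va\odot\vp}=c$, then $\va\le c\,\vx\odot\vq$ for some
$\vx\in\mathrm{conv}\,X$. Summing the entries gives
$1\le c\ip{\vx}{\vq}\le ch$. Equality forces $\va=\vx\odot\vq/h$ and
$\ip{\vx}{\vq}=h$. Conversely, every such $\va$ lies in $\Delta(K)$ and has
$\norm{\va\odot\vp}\le1/h$. \qed
\end{proof}

In particular, rescaling $\vq$ does not change the optimal allocations.
Also, $C^*$ is a minimum of multiples of weighted harmonic means. Hence it
is nondecreasing, homogeneous and concave, as is known~\cite{rst}, and so
$C^*(\vp)+C^*(\vp')\le C^*(\vp+\vp')$.

\subsection{A tree of rounds and smooth tests}

Our hard sequences are indexed by a tree, as in the lower bounds for swap
regret and calibration~\cite{ddfg,pr,peng}. Fix a base $B\ge2$, let
$H=\lceil\log_BT\rceil$, and let $(t_1,\dots,t_H)$ be the digits of $t-1$,
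most significant first. A \emph{node} is a string $(d_1,\dots,d_h)$ over
$\{0,\dots,B\}$ with $1\le h\le H$. It is \emph{active} in round $t$ if
\[
 (t_1,\dots,t_{h-1})=(d_1,\dots,d_{h-1})\quad\text{and}\quad t_h\ge d_h.
\]
The $H$ \emph{witnesses} of round $s$ are the nodes
$(s_1,\dots,s_{h-1},s_h+1)$ for $h<H$ and the node $(s_1,\dots,s_H)$.

\begin{lemma}\label{lem:tree}
At most $HB$ nodes are active in each round. No witness of $s$ is active
before round $s$. In every round $t\ge s$, some witness of $s$ is active.
\end{lemma}

\begin{proof}
The first two claims follow from the definitions. For the third, take the
witness of length $h$, where $h$ is the first position at which the digits
of $s$ and $t$ differ, or $h=H$ if $s=t$. \qed
\end{proof}

The second tool is randomized rounding, used for calibration in~\cite{kf}.
Let $(\vr,\vz)$ be a random pair, with $\vr$ bounded in $\Real^d$ and
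$\vz\in\Delta(n)$. Partition $\Real^d$ into cubic cells of side $\gamma$,
shifted by a uniform $\xi\in[0,\gamma)^d$. The \emph{$\gamma$-smoothed mean}
of $\vz$ given $\vr$ is the map
\[
  \varphi(\vv)=\E_\xi\,\E[\vz\mid\vr\text{ lies in the cell of }\vv]
  \in\Delta(n).
\]
For a cell of probability zero, the inner expectation is taken to be
$\one/n$. Two points $\vv,\vv'$ lie in different cells with probability at
most $\norm{\vv-\vv'}_1/\gamma$. Thus $\varphi$ is $(2/\gamma)$-Lipschitz.

\section{Main result}

We first obtain the upper bound by a reduction to calibration. For the lower
bound, we construct a sequence on which a given prediction rule fails a
smooth test, and then we build norms that carry out this test.

\subsection{Reduction to calibration}

Algorithm~\ref{alg} predicts a sequence $\vy_t\in[0,1]^K$. Its calibration
errors are
\[
  E_s=\Bigl\lVert\sum_{t:s_t=s}(\vy_t-\vf_s)\Bigr\rVert_\infty,
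  \qquad E=\sum_{s=0}^NE_s .
\]

\begin{algorithm}
\caption{Forecasting with harmonic weights}\label{alg}
\begin{algorithmic}
\STATE Let $N=\lfloor T^{1/3}\rfloor$, $M=\lfloor T/N\rfloor$,
$\Lambda=\sum_{k=1}^N1/k$ and $\vf_0=\bm0$.
\FOR{epoch $k=1,\dots,N$, consisting of $M$ rounds}
\STATE 1. Let $\vf_k=\sum_{j<k}\bm Y_j/(\Lambda(k-j))$.
\STATE 2. In each round $t$ of the epoch, draw $s_t$ independently. It
equals $s\in\{1,\dots,k-1\}$ with probability $1/(\Lambda(k-s))$, and $0$
otherwise. Output $\vf_{s_t}$.
\STATE 3. Let $\bm Y_k$ be the mean of $\vy_t$ over the epoch.
\ENDFOR
\STATE In the remaining rounds, let $s_t=0$ and output $\vf_0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cal}
For every fixed sequence and every $\nu\ge\max\{2,\ln K\}$,
\[
 \E[E_0]=O\Bigl(\frac T{\ln T}\Bigr),\qquad
 \E\Bigl[\Bigl(\frac1N\sum_{s=1}^NE_s^\nu\Bigr)^{1/\nu}\Bigr]
 =O\Bigl(\frac{\nu M}{\ln T}\Bigr).
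\]
In particular, $\E[E]=O(T\ln K/\ln T)$.
\end{lemma}
The proof is in the Appendix.

\begin{proposition}\label{prop:upper}
There are polynomial time forecasters with the following guarantees.
\begin{enumerate}
\item For loads in $[1,\rho]$, the ratio for all monotone norms is
$1+O((\rho-1)\ln(K\rho)/\ln T)$.
\item For loads in $[0,1]$, the expected regret for all normalized monotone
norms is $O(T\ln K/\ln T)$.
\end{enumerate}
Both hold even if the client is chosen after the forecasts are drawn.
\end{proposition}

\begin{proof}
For the first claim, run Algorithm~\ref{alg} on
$\vy_t=(\vl_t-\one)/(\rho-1)$. Announce $\bm P_s=\one+(\rho-1)\vf_s$ when it
draws $s$, and let $n_s$ be the number of such rounds. Since
$\bm P_s\ge\one$, the loads of these rounds sum to at most
$(n_s+(\rho-1)E_s)\bm P_s$. Therefore
\[
  \Cost\le\sum_sn_sC^*(\bm P_s)+(\rho-1)\sum_sE_sC^*(\bm P_s).
\]
We have $\sum_sn_s\bm P_s\le\vL+(\rho-1)E\one\le(1+(\rho-1)E/T)\vL$. So the
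first sum is at most $(1+(\rho-1)E/T)\,C^*(\vL)$.

In the second sum, the term $s=0$ is at most $(E_0/T)\,C^*(\vL)$. For
$s\ge1$ put $\mu_s=MC^*(\bm P_s)/C^*(\vL)$. From
$\sum_s\vf_s\le\sum_k\bm Y_k$ we get $M\sum_{s\ge1}\bm P_s\le\vL$, so
$\sum_s\mu_s\le1$. Moreover $\mu_s\le\rho/N$. By H\"older's inequality,
\[
  \sum_{s\ge1}\frac{E_sC^*(\bm P_s)}{C^*(\vL)}
  =\frac1M\sum_{s\ge1}\mu_sE_s
  \le\frac{\rho^{1/\nu}}M\Bigl(\frac1N\sum_{s\ge1}E_s^\nu\Bigr)^{1/\nu}.
\]
The resulting bound on $\Cost/C^*(\vL)$ does not depend on the client.
Lemma~\ref{lem:cal} with $\nu=2+\ln(K\rho)$ proves the claim.

For the second claim, take $\vy_t=\vl_t$ and announce
$\bm P_s=\vf_s+\one/T$. The calibration errors of these vectors sum to at
most $E+1$. Since $\norm{\va}\le1$ on $\Delta(K)$,
\[
  \Cost\le\sum_sn_sC^*(\bm P_s)+E+1\le C^*(\vL+(E+1)\one)+E+1 .
\]
The right-hand side is at most $C^*(\vL)+2(E+1)$. \qed
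\end{proof}

\subsection{A test that every prediction rule fails}

In this subsection and the next, let $K$ be large and put
\[
  D=\lfloor K^{1/32}\rfloor,\qquad n=D^6,\qquad
  m=\lfloor K/n\rfloor\ge D^{26},\qquad H=\lceil\log_DT\rceil .
\]
We assume $H\le D$. Let $V=\{\vv\in[0,D]^n:\sum_iv_i=n\}$. A point of $V$ is
a prediction of $n$ speeds with mean one. The next lemma finds, as a smooth
function of the prediction, coordinates whose speed is overestimated.

\begin{lemma}\label{lem:test}
Consider any randomized rule that chooses $\vr_t\in V$ from
$\vl_1,\dots,\vl_{t-1}\in\{1,\rho\}^n$. There are a fixed sequence, with at
most $n/D$ entries equal to $\rho$ in each round, and a $2D$-Lipschitz map
$\varphi:V\to\Delta(n)$ such that
\[
  \Eb\,\ip{\varphi(\vr_t)\odot\vl_t}{\vr_t}
  \ge1+\frac{\rho-1}{2H}-O\Bigl(\frac\rho D\Bigr).
\]
\end{lemma}

\begin{proof}
Use the tree with base $D$. Give each node $D^3$ independent uniform labels
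in $\{1,\dots,n\}$. Let $l_{t,i}=\rho$ if $i$ is a label of a node active in
round $t$, and $l_{t,i}=1$ otherwise. At most $HD^4\le n/D$ entries equal
$\rho$.

For $\vr\in V$ let $G(\vr)=\{i:r_i\ge1-1/D\}$. From
$n\le D|G(\vr)|+n(1-1/D)$ we get $|G(\vr)|\ge n/D^2$. Call a pair $(s,\vr)$
\emph{good} if every witness of $s$ has a label in $G(\vr)$. By
Lemma~\ref{lem:tree}, the labels of these witnesses are independent of
$\vr_s$. So $(s,\vr_s)$ fails to be good with probability at most
$H(1-D^{-2})^{D^3}\le De^{-D}\le1/D$. Fix labels for which
\[
 \Pb[(t,\vr_t)\text{ is not good}]\le1/D .
\]

For a good pair, choose one label in $G(\vr)$ from each witness, and let
$\vz(s,\vr)$ be the average of the $H$ corresponding unit vectors. For other
pairs let $\vz(s,\vr)=\one/n$. Let $\varphi$ be the $(1/D)$-smoothed mean of
$\vz(t,\vr_t)$ given $\vr_t$, under $\Pb$.

Fix the shift of the grid. Let $(t,\vr)$ and $(s,\vr')$ be two copies of
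$(t,\vr_t)$ whose predictions lie in the same cell, and which are
conditionally independent given that cell. They are exchangeable, so
$s\le t$ with probability at least $1/2$. If $(s,\vr')$ is good, then
$r_i\ge1-2/D$ on the support of $\vz(s,\vr')$. If in addition $s\le t$, then
one of the $H$ chosen labels has load $\rho$ in round $t$, by
Lemma~\ref{lem:tree}. Hence
\[
  \E\,\ip{\vz(s,\vr')\odot\vl_t}{\vr}
  \ge\Bigl(1-\frac2D\Bigr)\Bigl(1+\frac{\rho-1}{2H}-\frac\rho D\Bigr).
\]
Averaged over the shift, the left-hand side is
$\Eb\,\ip{\varphi(\vr_t)\odot\vl_t}{\vr_t}$. \qed
\end{proof}

\subsection{Reduction from smooth tests to norms}

We first limit how uneven the announced speeds can be. Call round $t$
\emph{flat} if $\norm{\vq_t}_\infty\le D\norm{\vq_t}_1/(2K)$.

\begin{lemma}\label{lem:flat}
If a forecaster has ratio at most $\rho$ for normalized monotone norms, then
$\Pb[t\text{ is not flat}]\le12\rho^2/D$ on every sequence.
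\end{lemma}

\begin{proof}
Split the servers into two parts whose sizes differ by at most one. For
either part $J$, consider the norm
$\max\{\sum_{i\in J}|y_i|,\max_{i\notin J}|y_i|\}$. Its menu consists of the
vectors that are $1$ outside $J$ and a unit vector on $J$. By
Proposition~\ref{prop:menu}, $C^*(\vL)\le3\rho T/K$, and in round $t$ the
part $J$ receives a share of at least
$\max_{i\in J}q_{t,i}/\norm{\vq_t}_1$. All loads are at least one. Adding
the guarantees for the two parts gives
$\Eb[\norm{\vq_t}_\infty/\norm{\vq_t}_1]\le6\rho^2/K$. Now apply Markov's
inequality. \qed
\end{proof}

\begin{proposition}\label{prop:lower}
If a forecaster has ratio $R$ for normalized monotone norms, then
\[
  R\ge1+\frac{\rho-1}{2H}-O\Bigl(\frac{\rho^3}D\Bigr).
\]
\end{proposition}

\begin{proof}
We may assume $R\le\rho$. Divide the first $mn$ servers into $m$ blocks of
size $n$. In round $t$ all blocks receive the same loads
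$\vl_t\in\{1,\rho\}^n$. The fewer than $n$ remaining servers have load $1$.

Let $\vu_t$ be the multiple of $\vq_t$ whose first $mn$ entries sum to $mn$,
and let $\vu_t^j$ be its restriction to block $j$. In a flat round the
remaining servers carry at most half of $\norm{\vu_t}_1$. Thus
$\norm{\vu_t}_1\le2K$ and $\norm{\vu_t}_\infty\le D$. Define
\[
  \vr_t=\frac1m\sum_{j=1}^m\vu_t^j\quad\text{in flat rounds},\qquad
  \vr_t=\one\quad\text{otherwise}.
\]
This is a rule with values in $V$. Take the sequence and the map $\varphi$
given by Lemma~\ref{lem:test}.

\smallskip\noindent\emph{The norms.}
We read the forecast with Brier's scoring rule~\cite{brier}. For $\vv\in V$
let
\[
  b_i(\vv)=1-\frac1{2D}\norm{\ve_i-\vv/n}_2^2\in[1-1/D,1].
\]
Expanding the square shows that, for $\vr,\vv\in V$,
\begin{equation}\label{eq:brier}
  \ip{\bm b(\vr)-\bm b(\vv)}{\vr}=\frac{\norm{\vv-\vr}_2^2}{2nD}.
\end{equation}
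Let $\vx^j(\vv)\in[0,1]^K$ equal $\varphi(\vv)$ on block $j$, $\bm b(\vv)$
on every other block, and zero on the remaining servers. Client $j$ has the
menu
\[
 \{\vx^j(\vv):\vv\in V\}\cup\{\ve_1,\dots,\ve_K\}.
\]
Its norm is normalized. By~\eqref{eq:dual}, its cost is at least the total
working time of block $j$.

\smallskip\noindent\emph{The allocations.}
Consider a flat round and omit the index $t$. For every $\vv\in V$,
\[
  D<(1-1/D)(mn-nD)\le\ip{\vx^j(\vv)}{\vu}\le mn .
\]
So no $\ve_i$ is a maximizer. Furthermore,
\[
  \ip{\vx^j(\vv)}{\vu}
  =m\ip{\bm b(\vv)}{\vr}+\ip{\varphi(\vv)-\bm b(\vv)}{\vu^j},
\]
and the last term has absolute value at most $nD$. Comparing a maximizer
$\vv$ with $\vr$ and using~\eqref{eq:brier}, we obtain
$\norm{\vv-\vr}_2\le2nD/\sqrt m$. Hence $\norm{\vv-\vr}_1\le2/D^3$ and
$\norm{\varphi(\vv)-\varphi(\vr)}_1\le4/D^2$. By
Proposition~\ref{prop:menu}, the working time of block $j$ in this round is
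at least
\[
  \frac1{mn}\Bigl(\ip{\varphi(\vr)\odot\vl}{\vu^j}-\frac{4\rho}D\Bigr).
\]
Averaging over $j$ replaces $\vu^j$ by $\vr$. In a round that is not flat,
$\ip{\varphi(\vr)\odot\vl}{\vr}\le\rho$. Lemmas~\ref{lem:test}
and~\ref{lem:flat} therefore show that some client $j$ has
\begin{equation}\label{eq:cost}
  \E[\Cost]\ge\frac T{mn}
  \Bigl(1+\frac{\rho-1}{2H}-O\Bigl(\frac{\rho^3}D\Bigr)\Bigr).
\end{equation}

\smallskip\noindent\emph{The offline optimum.}
The cumulative loads in one block sum to at most $nT(1+\rho/D)$. So their
inverses sum to at least $n/(T(1+\rho/D))$. Using any $\vx^j(\vv)$ in
Proposition~\ref{prop:menu}, we get
\[
  C^*(\vL)\le\frac{T(1+\rho/D)}{(m-1)(1-1/D)n}
  =\frac T{mn}\bigl(1+O(\rho/D)\bigr).
\]
Together with~\eqref{eq:cost} and $R\le\rho$, this proves the claim. \qed
\end{proof}

\subsection{Combining the two bounds}

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that the following holds. If
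$K\ge K_0$, $T\ge2$ and $\max\{\rho,1/(\rho-1),\ln T\}\le K^{1/200}$, then
\[
  R^*(K,T,\rho)=
  1+\Theta\Bigl((\rho-1)\min\Bigl\{1,\frac{\ln K}{\ln T}\Bigr\}\Bigr).
\]
The lower bound holds already for normalized norms, however the clients
break ties.
\end{theorem}

\begin{proof}
The constant forecast $\one$ gives
$\Cost\le\rho TC^*(\one)\le\rho C^*(\vL)$. This and
Proposition~\ref{prop:upper} prove the upper bound.

For large $K$ we have $H\le1+33\ln T/\ln K\le D$ and
$\rho^3H/(\rho-1)=O(K^{1/40})=o(D)$. Proposition~\ref{prop:lower} then gives
$R^*\ge1+(\rho-1)/(4H)$. Its proof used only properties shared by all
optimal allocations. \qed
\end{proof}

\begin{corollary}
There are absolute constants $c,C>0$ such that, for $\rho=2$, large $K$ and
$K^{-1/300}\le\varepsilon\le c$, ratio $1+\varepsilon$ for all monotone
norms is attainable if $T\ge K^{C/\varepsilon}$ and unattainable if
$2\le T\le K^{c/\varepsilon}$.
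\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:upper} for the first claim and
Theorem~\ref{thm:main} for the second. \qed
\end{proof}

\begin{remark}
The lower bounds here and in Section~4 use only the weaker guarantee
$\norm{\E\sum_t\va_t\odot\vl_t}\le R\,C^*(\vL)$. So they also apply when the
forecaster announces a distribution of forecasts and the client averages its
responses.
\end{remark}

\section{The lower bound for symmetric norms}

A symmetric norm cannot single out a block of servers by name. We therefore
give the servers distinct speeds, so that the norm can recognize them by
rank. Two difficulties arise. We must show that the forecasts rank the
servers correctly, and the test of a block may now read only the forecasts
for slower blocks.

Throughout this section, $K$ is large, $2\le T\le\exp(K^{1/21})$ and
$\eta=K^{-18}$. We take $\rho=2$ and halve all loads, so that they lie in
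$[1/2,1]$. We suppose, for a contradiction, that some forecaster has ratio
$1+\eta^2$ for all symmetric monotone norms.

\subsection{The instance and the test}

Put
\[
 H=\lceil\log_2T\rceil,\quad n=32H^2,\quad m=2^{11}H^3,\quad
 A=2mn+1,\quad P=K-A .
\]
Since $A=O(H^5)$, we may assume $A\le K/9$. The nominal speeds are
$c_i=2-(i-1)/A$ for $i\le A$, and $c_i=1$ for the other $P$ servers, which
we call \emph{passive}. Servers $2,\dots,A$ form $mn$ consecutive pairs, and
the pairs form $m$ consecutive blocks of $n$ pairs. Pair $a$ consists of
servers $a^+$ and $a^-$.

The loads are determined by bits $\vy_t\in\{0,1\}^n$, which are repeated in
every block. Write $y_{t,a}$ for the bit of pair $a$. Server $a^+$ has load
$(1+\eta y_{t,a})/c_{a^+}$, and every other server $i$ has load $1/c_i$.

We scale each speed vector $\vq$ so that its passive entries have mean one,
and define
\[
  \theta_a(\vq)=\frac1\eta
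  \Bigl(\frac{q_{a^+}}{c_{a^+}}-\frac{q_{a^-}}{c_{a^-}}\Bigr).
\]
Let $\vth_t=\vth(\vq_t)$, and let $\hat\vth_t$ be $\vth_t$ with its entries
clipped to $[-2,2]$. Superscripts $j$ and ${>}j$ denote restriction to block
$j$ and to the later blocks.

The next proof selects a block by the chain rule for mutual information, as
in correlation rounding~\cite{rt}.

\begin{lemma}\label{lem:test2}
There are a fixed sequence of bits, a block $j$ and a $128H$-Lipschitz map
$\varphi:[-2,2]^{(m-j)n}\to\Delta(n)$ such that
\[
  \Phi_t=\ip{\varphi(\hat\vth_t^{>j})-\one/n}{\hat\vth_t^j+\vy_t}
  \quad\text{satisfies}\quad\Eb\,\Phi_t\ge\frac1{4H}.
\]
\end{lemma}

\begin{proof}
Use the tree with base $2$, and give each node one independent uniform label
in $\{1,\dots,n\}$. Let $\vy_t$ indicate the labels of the nodes active in
round $t$. Let $\vz_s$ be the average of the unit vectors of the labels of
the witnesses of $s$. By Lemma~\ref{lem:tree}, for each $j$,
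\begin{equation}\label{eq:zero}
  \E_{\mathrm{labels}}\,\Eb\,\ip{\vz_t-\one/n}{\hat\vth_t^j}=0 .
\end{equation}

Fix the labels. Let $\gamma=1/(64H)$, and let $\varphi_j$ be the
$\gamma$-smoothed mean of $\vz_t$ given $\hat\vth_t^{>j}$. Fix also a shift
of the grid in $\Real^{mn}$. Let $Q_j$ be the cell of $\hat\vth_t^j$, and
let $I_j=I(t;Q_j\mid Q_{>j})$. The chain rule gives
$\sum_jI_j\le\ln T\le H$.

Draw $s$ from the conditional law of $t$ given $Q_{>j}$, conditionally
independently of everything else. Then $s\le t$ with probability at least
$1/2$, so
\[
  \E\,\ip{\vz_s-\one/n}{\vy_t}\ge\frac1{2H}-\frac{2H}n .
\]
By Pinsker's inequality, the laws of $(s,Q_j)$ and $(t,Q_j)$ are within
$\sqrt{I_j/2}$ in total variation. Replace $\hat\vth_t^j$ by a fixed point
of its cell in $[-2,2]^n$. This changes its inner product with
$\vz_s-\one/n$ or $\vz_t-\one/n$ by at most $2\gamma$, and these inner
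products lie in $[-4,4]$. Therefore
\[
  \E\,\ip{\vz_s-\one/n}{\hat\vth_t^j}
  \ge\Eb\,\ip{\vz_t-\one/n}{\hat\vth_t^j}-4\gamma-8\sqrt{I_j/2}.
\]
Add the two inequalities and average over the shift. The left-hand side
becomes $\Eb\,\Phi_t$ for $\varphi=\varphi_j$. Now average over $j$ and the
labels. By~\eqref{eq:zero} and concavity of the square root, the result is
at least
\[
  \frac1{2H}-\frac{2H}n-4\gamma-8\sqrt{\frac H{2m}}=\frac1{4H}.
\]
Some choice of $j$ and of the labels attains this value. \qed
\end{proof}

From now on the sequence is the one given by this lemma.

\subsection{The forecasts stay near the true speeds}

Let $\bar\vc=T\cdot(1/\vL)$. Then $\bar c_1=2$, the passive entries equal
$1$, and $\norm{\bar\vc-\vc}_\infty\le2\eta$. In particular,
$\bar c_k-\bar c_{k+1}\ge1/(2A)$ for $k\le A$. Put
\[
  \vv_t=\frac{\vq_t}{\norm{\vq_t}_\infty},\qquad\vv^*=\frac{\bar\vc}2,\qquad
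  d_t=\norm{\vv_t-\vv^*}_\infty,\qquad\zeta=\eta^2+\eta\,\Eb\,d_t .
\]
Write $\vv^\downarrow$ for the nonincreasing rearrangement of $\vv$.

For a nonzero, nonincreasing $\vx\ge\bm0$, the \emph{simple client} $\vx$
has as its menu all permutations of $\vx$. It ranks the servers by announced
speed, breaking ties in favor of smaller indices, and uses the menu point
that gives $x_k$ to the server of rank $k$. Let
$\vlam=\Eb[\va_t\odot\vl_t]$ be its mean vector of working times, and let
$\omega=1/\ip{\vx}{\bar\vc}=C^*(\vL)/T$.

\begin{lemma}\label{lem:prefix}
For every simple client, $\sum_{i\le k}(\lambda_i-\omega x_i)\le\eta^2$ for
all $k\le K$, and $\bigl|\sum_{i\le k}(\lambda_i-\omega x_i)\bigr|
=O(K^2\zeta)$ for all $k\le A$.
\end{lemma}

\begin{proof}
We have $\norm{\vlam}\le(1+\eta^2)\omega$. By~\eqref{eq:dual},
\[
  S_k=\sum_{i\le k}\bigl((1+\eta^2)\omega x_i-\lambda_i\bigr)\ge0
  \qquad(k\le K).
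\]
Since $\omega\norm{\vx}_1\le1$, this gives the first claim. Summation by
parts, with $\bar c_{K+1}=0$, yields
\begin{equation}\label{eq:abel}
  \sum_{k=1}^K(\bar c_k-\bar c_{k+1})S_k=\eta^2+1-\ip{\bar\vc}{\vlam}.
\end{equation}
Let $\va^*=\omega\,\vx\odot\bar\vc$. As $\Eb[\bar\vc\odot\vl_t]=\one$,
\[
  1-\ip{\bar\vc}{\vlam}
  =\Eb\,\ip{\va_t-\va^*}{\one-\bar\vc\odot\vl_t}
  \le\eta\,\Eb\sum_{i\le A}|\alpha_{t,i}-\alpha_i^*| .
\]
The inner sum is at most $16Ad_t$. This is trivial if $d_t\ge1/(8A)$.
Otherwise each server $i\le A$ has rank $i$, and
$\alpha_{t,i}=x_iv_{t,i}/\ip{\vx}{\vv_t^\downarrow}$. Since
$\vv^*\ge\one/2$, the numerator and denominator are within factors
$1\pm2d_t$ of their values at $\vv^*$. So the sum is at most $6d_t$.

The right-hand side of~\eqref{eq:abel} is thus at most $16A\zeta$. All terms
on the left are nonnegative, so $S_k\le32A^2\zeta$ for $k\le A$. \qed
\end{proof}

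Call round $t$ \emph{tame} if $d_t\le1/K$, and let $\chi_t$ be the indicator
of this event.

\begin{lemma}\label{lem:tame}
We have $\zeta=O(K^7\eta^2)$ and $\Pb[\chi_t=0]=O(K^{16}\eta^2)$.
\end{lemma}

\begin{proof}
Server $1$ always has load $1/2$. For a simple client with $x_1=1$,
Lemma~\ref{lem:prefix} gives
\begin{equation}\label{eq:first}
  \Eb\,\alpha_{t,1}=1/\ip{\vx}{\vv^*}+O(K^2\zeta).
\end{equation}
Taking $\vx=\ve_1$ shows that $\Pb[v_{t,1}<1]=O(K^2\zeta)$. In all other
rounds, $\alpha_{t,1}=1/\ip{\vx}{\vv_t^\downarrow}$.

Fix $k\le K$. Let $Z_t,Z^*\in[1/K,1]$ be the inverses of the sums of the $k$
largest entries of $\vv_t$ and of $\vv^*$. Apply~\eqref{eq:first} to
$(1,1,\dots,1,0,\dots,0)$ and to $(1,\frac12,\dots,\frac12,0,\dots,0)$, each
with $k$ nonzero entries. With $\psi(z)=2z/(1+z)$, we obtain
\[
  \Eb\,Z_t=Z^*+O(K^2\zeta),\qquad\Eb\,\psi(Z_t)=\psi(Z^*)+O(K^2\zeta).
\]
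On $[0,1]$ we have $|\psi'|\le2$ and $\psi''\le-1/2$. Taylor's formula
therefore gives $\Eb(Z_t-Z^*)^2=O(K^2\zeta)$, and so
$\Eb(1/Z_t-1/Z^*)^2=O(K^6\zeta)$. Taking differences and summing over $k$,
we see that $d_t'=\lVert\vv_t^\downarrow-\vv^*\rVert_\infty$ satisfies
\[
  \Eb\,(d_t')^2=O(K^7\zeta).
\]

Next let $k\le A$, and consider again the simple client with $k$ ones. By
Lemma~\ref{lem:prefix}, $\sum_{i>k}\lambda_i=O(K^2\zeta)$. Suppose that
$d_t'\le1/4$ and that the $k$ servers of highest rank are not $1,\dots,k$.
Then some server $i>k$ works for time at least $1/(8K)$ in round $t$. So
this event has probability $O(K^3\zeta)$.

If the $k$ servers of highest rank are $1,\dots,k$ for every $k\le A$, then
$d_t=d_t'$. Since $d_t\le1$ always,
\[
  \Eb\,d_t^2\le\Eb(d_t')^2+\Pb[d_t'>1/4]+O(K^4\zeta)=O(K^7\zeta).
\]
Finally, $\zeta\le\eta^2+\eta(\Eb\,d_t^2)^{1/2}$. Solving these two
inequalities gives $(\Eb\,d_t^2)^{1/2}=O(K^7\eta)$. The bound on $\zeta$
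follows, and Markov's inequality gives the other claim. \qed
\end{proof}

\subsection{Symmetric norms that carry out the test}

We now perturb the simple client $\vc$.

\begin{lemma}\label{lem:perturb}
Let $\mathcal Z\subseteq[-1,1]^{mn}\times[0,A]$ be nonempty and compact, and
let $j\le m$. In tame rounds one can choose a convex combination
$(\vz_t,\pi_t)$ of maximizers of $\ip{\vz}{\vth_t}-\pi$ over
$(\vz,\pi)\in\mathcal Z$ so that
\[
  G_t=\sum_{a\text{ in blocks }1,\dots,j}z_{t,a}(\theta_{t,a}+y_{t,a})
\]
satisfies
$\Eb[\chi_tG_t]\le O(A/K)\,\bigl(A+\Eb[\chi_t\norm{\vth_t}_1]\bigr)$.
\end{lemma}

\begin{proof}
Let $g=1/(4A)$. For $(\vz,\pi)\in\mathcal Z$ define $\vx(\vz,\pi)$ by
\[
  x_1=c_1,\qquad x_{a^\pm}=c_{a^\pm}\pm\frac{gz_a}{c_{a^\pm}},\qquad
  x_i=1-\frac{g\eta\pi}P\quad(i>A).
\]
Its first $A+1$ entries are strictly decreasing. Take a client whose menu
consists of all permutations of these vectors. Its norm is symmetric.

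Suppose that $q_1>\dots>q_A>\max_{i>A}q_i$. This holds in tame rounds, and
also for $\vq=\bar\vc$. By the rearrangement inequality, only unpermuted
vectors are maximizers. Moreover,
\[
  \ip{\vx(\vz,\pi)}{\vq}
  =\ip{\vc}{\vq}+g\eta\bigl(\ip{\vz}{\vth(\vq)}-\pi\bigr).
\]
So in a tame round the client uses $\vx(\vz_t,\pi_t)$, with $(\vz_t,\pi_t)$
as in the statement. Write $F(\vth)=\max_{\mathcal Z}(\ip{\vz}{\vth}-\pi)$,
and note that $|F(\vth)|\le\norm{\vth}_1+A$.

Let $\vw$ agree with $\vc$ on server $1$ and on blocks $1,\dots,j$, and
vanish elsewhere. Let $W=\ip{\vw}{\vc}=O(A)$. The vector $\vw$ is
nonincreasing, and $\ip{\vw}{\vx(\vz,\pi)}=W$ for all $(\vz,\pi)$.
By~\eqref{eq:dual}, the mean working times $\vlam$ of our client satisfy
$\ip{\vw}{\vlam}\le W\norm{\vlam}$.

Let $\va_t^0$, $\vlam^0$ and $\omega=1/\ip{\vc}{\bar\vc}\le1/P$ belong to
the simple client $\vc$. Since $\norm{\vth(\bar\vc)}_1\le A$, our client has
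\[
 \frac{C^*(\vL)}T=\frac1{\ip{\vc}{\bar\vc}+g\eta F(\vth(\bar\vc))}
 =\omega+O\Bigl(\frac{g\eta A}{P^2}\Bigr).
\]
Lemma~\ref{lem:prefix} and summation by parts give
$\ip{\vw}{\vlam^0}\ge W\omega-O(K^2\zeta)$. Combining these facts with the
assumed ratio and Lemma~\ref{lem:tame}, we get
\begin{equation}\label{eq:diff}
  \ip{\vw}{\vlam-\vlam^0}\le O\Bigl(\frac{g\eta A^2}{P^2}\Bigr)
  +O(K^9\eta^2).
\end{equation}

We now compute the left-hand side round by round. In a tame round,
$q_{t,i}=c_i+O(1/K)$ for all $i$. Put $h=\ip{\vc}{\vq_t}=P+O(A)$ and
$b=\sum_iw_ic_iq_{t,i}l_{t,i}=O(A)$, and note that
$g\eta|F(\vth_t)|=O(1)$. The definitions of the loads and of $\vth_t$ give
\[
 q_{t,a^+}l_{t,a^+}-q_{t,a^-}l_{t,a^-}
 =\eta\bigl(\theta_{t,a}+y_{t,a}+O(1/K)\bigr).
\]
By Proposition~\ref{prop:menu},
\begin{align*}
  \ip{\vw}{(\va_t-\va_t^0)\odot\vl_t}
  &=\frac{b+g\eta\,(G_t+O(A/K))}{h+g\eta F(\vth_t)}-\frac bh\\
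  &=\frac{g\eta}P
    \Bigl(G_t+O\Bigl(\frac AK\bigl(A+\norm{\vth_t}_1\bigr)\Bigr)\Bigr).
\end{align*}
In any other round this quantity is at least $-2$. By
Lemma~\ref{lem:tame}, such rounds contribute at least $-O(K^{16}\eta^2)$ to
the mean. Substitute into~\eqref{eq:diff} and multiply by $P/(g\eta)$. The
claim follows, because $K^{16}\eta^2\cdot P/(g\eta)\le4A/K$. \qed
\end{proof}

\begin{theorem}\label{thm:sym}
For all sufficiently large $K$ and all $2\le T\le\exp(K^{1/21})$, no
forecaster has ratio $1+K^{-36}$ for all symmetric monotone norms on loads
in $[1,2]$.
\end{theorem}

\begin{proof}
Suppose that one does, so that the preceding lemmas apply. We use
Lemma~\ref{lem:perturb} twice.

First we control the clipping. Let $\tau_t$ be the sum of $|\theta_{t,a}|$
over the pairs with $|\theta_{t,a}|>2$. Apply the lemma to all $m$ blocks
and to
\[
 \mathcal Z=\{(\vz,2\norm{\vz}_1):\vz\in\{-1,0,1\}^{mn}\}.
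\]
Then $z_{t,a}=0$ if $|\theta_{t,a}|<2$, and
$z_{t,a}=\mathrm{sign}\,\theta_{t,a}$ if $|\theta_{t,a}|>2$. In the case of
equality, $z_{t,a}$ lies between these two values. Thus $G_t\ge\tau_t/2$.
Since $\norm{\vth_t}_1\le\tau_t+A$ and $A/K=o(1)$, we obtain
\begin{equation}\label{eq:tail}
  \Eb[\chi_t\tau_t]=O(A^2/K),\qquad\Eb[\chi_t\norm{\vth_t}_1]=O(A).
\end{equation}

Now take $j$, $\varphi$ and $\Phi_t$ from Lemma~\ref{lem:test2}, and note
that $|\Phi_t|\le6$. Let $\delta=2^{-28}/(AH^4)$. For each
$\vu\in[-2,2]^{(m-j)n}$, let $\mathcal Z$ contain the point $(\vz,\pi)$ with
$\vz$ zero on the blocks before $j$ and
\[
  \vz^j=\delta\,(\varphi(\vu)-\one/n),\qquad\vz^{>j}=\vu/2,\qquad
  \pi=\norm{\vu}_2^2/4 .
\]
Up to a term that does not depend on $\vu$, the objective in
Lemma~\ref{lem:perturb} is
\[
  \delta\ip{\varphi(\vu)}{\vth_t^j}
  -\tfrac14\lVert\vu-\vth_t^{>j}\rVert_2^2 .
\]
Consider a tame round with $\tau_t=0$, so that $\vth_t=\hat\vth_t$.
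Comparing a maximizer $\vu$ with $\vth_t^{>j}$ gives
$\lVert\vu-\vth_t^{>j}\rVert_2^2\le16\delta$. Hence
\[
 \lVert\varphi(\vu)-\varphi(\vth_t^{>j})\rVert_1
 \le512H\sqrt{A\delta}=\frac1{32H},
\]
and $G_t/\delta\ge\Phi_t-1/(8H)$. In a tame round with $\tau_t>0$, we have
$\tau_t\ge\norm{\vth_t}_\infty>2$, and so
$G_t/\delta\ge-2(\tau_t+1)\ge\Phi_t-6\tau_t$. By Lemmas~\ref{lem:test2}
and~\ref{lem:tame} and by~\eqref{eq:tail},
\[
  \frac{\Eb[\chi_tG_t]}\delta\ge\frac1{8H}-O\Bigl(\frac{A^2}K\Bigr).
\]
On the other hand, Lemma~\ref{lem:perturb} and~\eqref{eq:tail} give
$\Eb[\chi_tG_t]\le O(A^2/K)$. It follows that $K=O(A^3H^5)=O(H^{20})$. For
large $K$ this contradicts $H=O(K^{1/21})$. \qed
\end{proof}

\begin{corollary}
There are no constants $C,\delta>0$ such that, for all $K$ and $T$, some
forecaster guarantees expected regret at most $CK^CT^{1-\delta}$ to all
clients with normalized symmetric monotone norms on loads in $[0,1]$.
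\end{corollary}

\begin{proof}
A symmetric norm can be normalized by scaling. For loads in $[1/2,1]$ we
then have $C^*(\vL)\ge T/(2K)$. So Theorem~\ref{thm:sym} gives a client with
expected regret at least $TK^{-37}/2$. Take
$T=\lfloor\exp(K^{1/21})\rfloor$ and let $K$ grow. \qed
\end{proof}

\section{Conclusion}

We have determined how well one sequence of load forecasts can serve all
monotone norms. Under the assumptions of Theorem~\ref{thm:main}, the optimal
ratio is $1+\Theta((\rho-1)\min\{1,\ln K/\ln T\})$, and calibrated forecasts
attain it. Even for symmetric norms, no regret bound of the form
$\mathrm{poly}(K)\,T^{1-\delta}$ is possible. Thus an algorithm that follows
a perturbed leader can attain such a bound for general norms only if its
perturbed loads depend on the norm.

Some questions remain. Our lower bounds do not cover fixed $K$ with
$T\to\infty$. The bounds for symmetric norms do not match, and neither do
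those for the additive regret on loads in $[0,1]$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cal}}

We use M.~Riesz's inequality for the discrete Hilbert transform, in the
sharp form of~\cite{bk}. For $\nu\ge2$ and $x\in\ell^\nu(\mathbb Z)$, the
sequence $s\mapsto\sum_{k\ne s}x_k/(k-s)$ has $\ell^\nu$-norm at most
$\pi\cot(\pi/(2\nu))\norm{x}_\nu\le2\nu\norm{x}_\nu$.

Note that $\Lambda\ge(\ln T)/3$, $M\ge T^{2/3}/2$ and $\vf_s\in[0,1]^K$. The
error $E_0$ is at most the number of rounds with $s_t=0$. The expectation of
this number is at most
\[
  N+\frac M\Lambda\sum_{k=1}^N\sum_{i=k}^N\frac1i
  =N+\frac{MN}\Lambda=O\Bigl(\frac T{\ln T}\Bigr).
\]

For $s\ge1$ let $\beta_s=\sum_{i=N-s+1}^N1/i$. By the definition of $\vf_s$,
\[
  \E\sum_{t:s_t=s}(\vy_t-\vf_s)
  =\frac M\Lambda\sum_{k>s}\frac{\bm Y_k-\vf_s}{k-s}
  =\frac M\Lambda\Bigl(\sum_{k\ne s}\frac{\bm Y_k}{k-s}+\beta_s\vf_s\Bigr),
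\]
where $k$ ranges over $\{1,\dots,N\}$. Riesz's inequality, applied to each
coordinate, gives
\[
  \Bigl(\frac1N\sum_{s=1}^N
  \Bigl\lVert\sum_{k\ne s}\frac{\bm Y_k}{k-s}\Bigr\rVert_\infty^\nu
  \Bigr)^{1/\nu}\le2\nu K^{1/\nu}\le2e\nu .
\]
Also $\beta_s\le1+\ln(N/(N-s+1))$ and $\int_0^1\ln^\nu(1/x)\,dx\le\nu^\nu$,
so $(N^{-1}\sum_s\beta_s^\nu)^{1/\nu}\le1+\nu$.

Finally, each coordinate of $\sum_{t:s_t=s}(\vy_t-\vf_s)$ is a sum of $T$
independent variables in $[-1,1]$. By Hoeffding's inequality, the largest
deviation of these $KN$ sums from their means has expectation
\[
 O\bigl(\sqrt{T\ln(2KN)}\bigr)=O(\nu M/\ln T).
\]
The triangle inequality gives the second bound of the lemma. The bound on
$\E[E]$ follows by taking $\nu=\max\{2,\ln K\}$. \qed

\end{document}
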